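# The Exact Cost of a Differentially Private Misprediction Count for Independent Branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic saturating counters have been designed to give differential privacy (DP) against an attacker who probes the predictor. A predictor also leaks through the victim's own number of mispredictions, which shows in the running time. We ask how accurate a predictor can be if this count, measured from the start of the run, must satisfy pure $\varepsilon$-DP with respect to a single branch outcome. We answer the question exactly when branch addresses are public and branch executions are independent and identically distributed. For one branch that takes its rarer direction with probability $s$, privacy is free if $s\ge 1/(1+e^\varepsilon)$. Otherwise the optimal misprediction rate $r\le 1/2$ solves $h(r)=\ln(1+e^{-\varepsilon})+\varepsilon s$, where $h$ is the binary entropy. We also give the formula for any finite number of branches. The lower bound holds even with unbounded memory and arbitrary added delays. It is approached, for all biases at once, by large probabilistic Moore machines that add no delay and are private at every trace length. For small $\varepsilon$, the optimal advantage over guessing on a biased workload is of order $\sqrt\varepsilon$, whereas randomized response gives order $\varepsilon$.

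## 1 Introduction

Processors predict the direction of a branch from its past outcomes, typically with a saturating counter. An attacker who shares the counter can recover a victim's branch direction by Prime+Probe [11]. Zhao et al. [21] proposed probabilistic saturating counters (PSCs) as a defense. Chi et al. [6] analyzed them using differential privacy (DP) [10], and synthesized an enhanced PSC with a pure DP guarantee in their Prime+Probe model. They measure its utility by the long-run misprediction rate on independent outcomes.

The quantity that measures utility is itself a side channel. Each misprediction delays the victim and increments a performance counter, and both effects have been used to attack RSA [1, 5]. This channel remains open even if the predictor is never shared. We therefore ask: *what is the lowest misprediction rate of a predictor whose own misprediction count is $\varepsilon$-differentially private?*

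The usual remedies do not settle the question. A delay can only increase the observed cost, so two-sided Laplace noise is unavailable. Flipping each prediction with probability

$$p=\frac1{1+e^\varepsilon}$$

does give privacy, but it protects every individual misprediction, although the attacker sees only their sum.

To state the answer, let $h(u)=-u\ln u-(1-u)\ln(1-u)$, with inverse $h^{-1}\colon[0,\ln2]\to[0,\frac12]$, and put

$$c_\varepsilon(s)=\begin{cases}\ln(1+e^{-\varepsilon})+\varepsilon s,&0\le s\le p,\\ h(s),&p\le s\le\frac12.\end{cases}$$

Consider a workload $\mathcal W$ of independent branch executions with public addresses. Branch $j$ is executed with frequency $w_j$ and takes its rarer direction with probability $s_j$. We prove that the optimal rate, as an infimum over predictors, is

$$r_\varepsilon(\mathcal W)=\max\{\bar s,\ h^{-1}(\bar c)\},\qquad \bar s=\sum_jw_js_j,\quad \bar c=\sum_jw_jc_\varepsilon(s_j).\tag{1}$$

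Here $\bar s$ is the optimal rate without privacy. For a single branch, privacy is free exactly when $s\ge p$. With several branches, the unpredictable ones help to hide the predictable ones.

Our contributions are: (i) a proof that the counters of [6] do not hide the count, and that randomized response is optimal, without delays, if the attacker may start counting anywhere; (ii) the lower bound (1) at every trace length, for every predictor and every way of adding delays; (iii) a *calibrated predictor*, which tracks the distribution of its own count and errs deliberately where that distribution is steep; and (iv) a finite-state predictor built from it, which is private on all traces and comes arbitrarily close to (1) on all such workloads with a given number of addresses. The construction determines the limit of what is possible. Its state space is large, and we do not propose it as a hardware design.

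**Related work.** Haeberlen et al. [13], Ben Dov et al. [3], and Ratliff and Vadhan [17, 18] study DP of running times. For inputs of public length, random delays give approximate DP and padding to the worst case gives pure DP. Ratliff and Vadhan [17] ask how far pure timing privacy is achievable. Formula (1) gives its exact expected cost for mispredictions on independent branches. Private online prediction [2, 15] protects the predictions, which is a different requirement: even a constant prediction can reveal an outcome through the mistake count. We know of no earlier determination of the optimal rate when the count itself must be private.

Several of our tools are classical. Lemma 1 is the counting identity behind Cover's theorem on sequential predictors [7] and Berlekamp's volume bound [4]. Inverse-entropy bounds on predictability appear in [12], and volume arguments for pure DP in [14]. The step from DP to bounded conditional probabilities is due to McGregor et al. [16]. Our construction uses the Laplace trade-off function [9] and the link between monotone and nonexpansive maps [8]. Its rate is bounded by comparison with a moving profile, a method familiar from the study of spreading speeds [20].

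## 2 Preliminaries

Throughout, $\varepsilon>0$ is fixed and logarithms are natural. We write $\mathrm T=+1$ for taken and $\mathrm{NT}=-1$ for not taken.

### 2.1 Predictors and workloads

A *trace* is a sequence of pairs $(j_i,x_i)$, where $j_i\in\{1,\dots,B\}$ is an address and $x_i\in\{\mathrm T,\mathrm{NT}\}$ is an outcome.

**Definition 1.** A *predictor* computes a prediction $y_i$ from $j_1,\dots,j_i$, from $x_1,\dots,x_{i-1}$, and from secret coins independent of the trace. Its *count* is $K_n=|\{i\le n:y_i\ne x_i\}|$. It is *finite-state* if it is a finite probabilistic Moore machine that reads the pairs $(j_i,x_i)$ and outputs a table of $B$ predictions, of which entry $j_i$ is used at step $i$.

A prediction is *fair* if it is a fresh uniform coin. On every trace, fair predictions miss independently with probability $\frac12$.

A *workload* $\mathcal W=(w_j,t_j)_{j\le B}$ generates independent pairs. The address is $j$ with probability $w_j$, and the outcome is then $\mathrm T$ with probability $t_j$. We put $s_j=\min\{t_j,1-t_j\}$. The case $B=1$ is the workload model of [6]. The *rate* of a predictor is $\limsup_n\mathbb E[K_n]/n$.

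### 2.2 The counting attack and differential privacy

The attacker observes a *cost* $C\ge K_n$. The excess $C-K_n$ is *padding*: a finite delay, in units of the misprediction penalty, that may depend on the whole trace and on all coins. Two traces are *neighbors* if they have the same addresses and differ in exactly one outcome. We suppress the addresses in conditional probabilities.

**Definition 2.** A predictor with cost $C$ is *$\varepsilon$-count-private at length $n$* if

$$\Pr[C\in O\mid x]\le e^\varepsilon\Pr[C\in O\mid x']$$

for all neighbors $x,x'$ of length $n$ and all measurable sets $O$.

Privacy is required on all traces. The workload is used only to measure utility. Unless padding is mentioned, $C=K_n$.

## 3 Security Analysis of Existing Predictors

We first examine the available defenses, and then prove a lower bound for all predictors. The arguments share one identity.

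**Lemma 1.** *For every predictor and address sequence, $\sum_x\Pr[K_n=k\mid x]=\binom nk$.*

*Proof.* Fix the coins. The outcomes $x_1,\dots,x_{i-1}$ determine $y_i$, so they determine $x_i$ once we know whether step $i$ is a miss. Thus outcome sequences correspond bijectively to miss patterns. Now average over the coins. ∎

### 3.1 Saturating counters

**Proposition 1.** *Consider any deterministic, probabilistic or enhanced counter of [6] with at least two bits, and any initial distribution. Without padding, it is not $\varepsilon$-count-private for any finite $\varepsilon$ at any length $n\ge3$.*

*Proof.* In these counters, the prediction changes from $\mathrm T$ to $\mathrm{NT}$ only on entering the strongly not-taken state. Every successor of that state also predicts $\mathrm{NT}$. Hence $\Pr[K_n=0\mid x]=0$ whenever $x$ begins with $\mathrm T,\mathrm{NT},\mathrm T$. By Lemma 1 this probability is positive for some other trace. Along a path of neighbors between the two traces, it changes from zero to a positive value. ∎

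This does not conflict with the guarantee in [6], which concerns a different observation.

### 3.2 Randomized response

For a known workload, predict the likelier direction of the current address and flip the prediction with probability $p$. This is randomized response (RR) [19] on the output. It makes the entire miss pattern $\varepsilon$-DP, and its rate is

$$r_{\mathrm{RR}}=p+(1-2p)\bar s.$$

RR is optimal if the attacker can choose where to start counting, however long the measurement must be.

**Proposition 2.** *Fix $m\ge1$. Suppose that, for every $i$, the unpadded number of misses in steps $i,\dots,i+m-1$ is $\varepsilon$-DP. Then the rate is at least $r_{\mathrm{RR}}$.*

*Proof.* Fix the addresses and $x_1,\dots,x_i$. Sum the probability of a miss-free window over $x_{i+1},\dots,x_{i+m-1}$. As in Lemma 1, the result is the probability that $y_i=x_i$. By DP, the sums for the two values of $x_i$ are within a factor $e^\varepsilon$. Each direction is therefore predicted with conditional probability at least $p$. So step $i$ misses with probability at least $p+(1-2p)s_{j_i}$. ∎

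From now on the count starts with the run, as in Definition 2.

### 3.3 A lower bound for all predictors

**Theorem 1.** *If a predictor with arbitrary padding is $\varepsilon$-count-private at length $n$, then $\mathbb E[C]\ge n\,r_\varepsilon(\mathcal W)$ for every workload $\mathcal W$.*

*Proof.* Given $j_i$, the outcome $x_i$ is independent of $y_i$. Hence $\mathbb E[C]\ge\mathbb E[K_n]\ge n\bar s$.

For the second term of (1), fix the addresses and $z\in(0,1)$, and put $V(x)=\mathbb E[z^C\mid x]>0$. Since $C\ge K_n$, Lemma 1 gives

$$\sum_xV(x)\le(1+z)^n.$$

Normalize $V$ to a probability distribution $Q$ on outcome sequences. By privacy, $Q(x)\le e^\varepsilon Q(x')$ for neighbors. Summing over suffixes shows that every conditional probability $Q(x_i\mid x_1,\dots,x_{i-1})$ lies in $[p,1-p]$.

The function $-t_j\ln u-(1-t_j)\ln(1-u)$ is convex in $u$, and its minimum over $[p,1-p]$ is $c_\varepsilon(s_j)$. The chain rule, averaged over the workload, therefore gives $\mathbb E[-\ln Q(x)]\ge n\bar c$.

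Let $\rho=\mathbb E[C]/n$. We may assume $\rho<\frac12$. By Jensen's inequality,

$$n\rho\ln z\le\mathbb E[\ln V(x)]\le n\ln(1+z)-n\bar c.$$

Thus $\bar c\le\ln(1+z)-\rho\ln z$ for all $z\in(0,1)$. The infimum of the right side is $h(\rho)$, so $\rho\ge h^{-1}(\bar c)$. ∎

## 4 The Calibrated Predictor and Parameter Synthesis

Matching Theorem 1 without padding requires control of the whole distribution of the count, including its exponentially small tails. We first protect threshold tests on the count and then extend the guarantee to all tests. The longer proofs are in the appendices.

### 4.1 The calibrated predictor

Let $\Lambda\colon[0,1]\to[-\infty,\infty]$ be the Laplace quantile function:

$$\Lambda(u)=\ln(2u)\ \text{ for }u\le\tfrac12,\qquad \Lambda(u)=-\ln(2-2u)\ \text{ for }u\ge\tfrac12.$$

For $0<a\le\varepsilon$, put $\varphi_a(u)=\Lambda^{-1}(\Lambda(u)+a)$. Let $\psi_a\colon[0,2]\to[0,1]$ be the inverse of $u\mapsto u+\varphi_a(u)$. For $0\le u\le v\le1$, define

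$$\mathrm{lo}_a(u,v)=\max\{u,\psi_a(u+v)\},\qquad \mathrm{hi}_a(u,v)=\min\{v,\varphi_a(\psi_a(u+v))\}.$$

These maps move $u$ and $v$ toward each other, preserving their sum, until their $\Lambda$-values differ by at most $a$.

**Definition 3.** The *calibrated predictor* has one parameter $\theta_j$ per address, with $0<|\theta_j|\le\varepsilon$. The sign of $\theta_j$ is the *favored* direction. The predictor stores its count $K$ and a distribution function $F$ on $\mathbb Z$. Initially $K=0$ and $F(k)=\mathbf 1[k\ge0]$. At address $j$, with $a=|\theta_j|$, it proceeds as follows.

1. Put $u=F(K-1)$ and $v=F(K)$. Predict against the favored direction with probability $(\mathrm{lo}_a(u,v)-u)/(v-u)$. Otherwise predict the favored direction.
2. Read the outcome and update $K$. Simultaneously for all $k$, replace $F(k)$ by $\mathrm{hi}_a(F(k-1),F(k))$ if the outcome is favored, and by $\mathrm{lo}_a(F(k-1),F(k))$ if it is not.

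Appendix A shows that $F$ is always the distribution function of $K$ given the trace. In particular, $v>u$ almost surely in step 1. The predictor deviates from its best guess only if its present count lies where $\Lambda\circ F$ rises by more than $a$ in one unit.

Call a count *threshold-private* if the inequality of Definition 2 holds for all sets $\{K\le k\}$ and $\{K>k\}$.

**Theorem 2.** *The count of the calibrated predictor is threshold-private at every length.*

A fixed number of fair predictions upgrades this guarantee, with no loss in $\varepsilon$.

**Lemma 2.** *Let $K\in\{0,\dots,N\}$ be threshold-private. Let $Z\sim\mathrm{Bin}(2D,\frac12)$ be independent of $K$ on every trace, where $D\ge N+N^2/\varepsilon$. Then $K+Z$ is $\varepsilon$-DP.*

Both proofs are in Appendix A.

### 4.2 Estimating the misprediction rate

The distribution function $F$ moves to the right as the trace is read, and its speed is the misprediction rate. Write $[\theta]_\lambda$ for $\theta$ clipped to $[-\lambda,\lambda]$. One update shifts an exponential tail $e^{\lambda k}$ by

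$$\sigma(\theta,x,\lambda)=\frac1\lambda\ln\frac{1+e^{-x[\theta]_\lambda}}{1+e^{-\lambda}}\in[0,1].$$

Let

$$S(\theta,\mathcal W)=\sup_{\lambda>0}\ \mathbb E[\sigma(\theta_j,x,\lambda)],$$

where $(j,x)$ is drawn from $\mathcal W$. The next theorem, proved in Appendix B, says that the count grows no faster than the fastest of these tails.

**Theorem 3.** *For $0<\alpha\le\varepsilon$ and an integer $L\ge1$, there is a constant $\Gamma=\Gamma(\varepsilon,\alpha,L)$ with the following property. If $\alpha\le|\theta_j|\le\varepsilon$ for all $j$, then for every workload and every integer $M\ge1$ the calibrated predictor satisfies*

$$\mathbb E[K_{ML}]\le\Gamma+M\bigl(L\,S(\theta,\mathcal W)+\sqrt{2BL}+2\bigr).$$

### 4.3 Optimal parameter selection

**Proposition 3.** *Let $\theta_j^*=[\ln\frac{t_j}{1-t_j}]_\varepsilon$. Then $S(\theta^*,\mathcal W)\le r_\varepsilon(\mathcal W)$.*

*Proof.* Put $\ell_j(\theta)=t_j\ln(1+e^{-\theta})+(1-t_j)\ln(1+e^\theta)$. Then

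$$\lambda\,\mathbb E[\sigma(\theta^*_j,x,\lambda)]=\sum_jw_j\ell_j([\theta_j^*]_\lambda)-\ln(1+e^{-\lambda}).\tag{2}$$

If $\lambda\le\varepsilon$, the point $[\theta_j^*]_\lambda$ minimizes the convex function $\ell_j$ on $[-\lambda,\lambda]$. The smaller endpoint value is $s_j\lambda+\ln(1+e^{-\lambda})$. So (2) is at most $\bar s\lambda$.

If $\lambda\ge\varepsilon$, the sum in (2) equals $\bar c$. With $\rho=h^{-1}(\bar c)$, entropy is at most cross-entropy, so $\bar c=h(\rho)\le\rho\lambda+\ln(1+e^{-\lambda})$. So (2) is at most $\rho\lambda$. ∎

To obtain a finite machine, we begin with a warm-up of fair predictions and then work in epochs. Each epoch estimates the biases privately and runs a fresh calibrated predictor. Appendix C gives the details and proves our main result.

**Theorem 4.** *For every $\varepsilon>0$, $B\ge1$ and $\eta>0$, there is a finite-state predictor that, without padding,*

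1. *is $\varepsilon$-count-private at every length, and*
2. *has rate at most $r_\varepsilon(\mathcal W)+\eta$ on every workload $\mathcal W$ with $B$ addresses.*

By Theorem 1, neither padding nor unbounded memory nor knowledge of the workload can improve on $r_\varepsilon$.

### 4.4 Privacy-utility trade-off

**When privacy is free.** By (1), the optimal rate equals the non-private optimum exactly when $\bar c\le h(\bar s)$. Table 1 evaluates the formulas at the budgets used in Table 1 of [6]. In the mixed workload, 90% of the executions belong to an always-taken branch and 10% to a fair-coin branch. At $\varepsilon=\ln9$, the always-taken branch has a positive privacy cost on its own, but the mixture has none.

**Table 1.** Optimal rates with a private count, and rates of RR on the output.

| Workload | $\bar s$ | $r_{\ln9}$ | RR, $\varepsilon=\ln9$ | $r_{\ln3}$ | RR, $\varepsilon=\ln3$ |
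|---|---|---|---|---|---|
| $t=1$ | 0 | 0.022 | 0.100 | 0.084 | 0.250 |
| $t=0.95$ | 0.050 | 0.056 | 0.140 | 0.108 | 0.275 |
| $t=0.9$ | 0.100 | 0.100 | 0.180 | 0.136 | 0.300 |
| mixed | 0.050 | 0.050 | 0.140 | 0.101 | 0.275 |

**Small budgets.** Fix a workload with $\bar s<\frac12$ and let $\varepsilon\to0$. Then $\bar c=\ln2-\varepsilon(\frac12-\bar s)+O(\varepsilon^2)$. Since $h(\frac12-\gamma)=\ln2-2\gamma^2+O(\gamma^4)$,

$$r_\varepsilon=\tfrac12-\tfrac12\sqrt{\varepsilon(1-2\bar s)}+O(\varepsilon^{3/2}),\qquad r_{\mathrm{RR}}=\tfrac12-\tfrac14\varepsilon(1-2\bar s)+O(\varepsilon^3).$$

**Several readings.** If the count is read at times fixed in advance, restart the machine at each reading. The increments are then independent given the trace, and each outcome affects only one of them. The whole sequence of readings is therefore $\varepsilon$-DP. The intervals must be long enough to amortize the warm-up.

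**Approximate privacy.** The linear cost is specific to pure DP. For a known workload, make $2D$ fair predictions and afterwards always predict the likelier direction. Changing one outcome shifts the binomial noise by at most one. This gives $(0,\delta)$-DP with $\delta=\binom{2D}{D}4^{-D}$, at rate $\bar s$.

## 5 Conclusion

We determined the optimal misprediction rate for independent branches with public addresses when the total count must satisfy pure DP. Finite-state predictors approach this rate without adding delays, and the gain over randomized response depends on the attacker being unable to choose where counting begins. Two questions remain open: how many states are needed to approach the optimum, and what replaces (1) for history-dependent branches.

## A Proofs of the Privacy Guarantees

**Properties of the maps.** The maps $\varphi_a$ are strictly increasing bijections of $[0,1]$. They commute with each other, satisfy $\varphi_a(u)\ge u$, and are nondecreasing in $a$. Explicitly,

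$$\varphi_a(u)=\begin{cases}e^au,&u\le e^{-a}/2,\\ 1-e^{-a}/(4u),&e^{-a}/2\le u\le\frac12,\\ 1-e^{-a}(1-u),&u\ge\frac12.\end{cases}$$

The derivative is nonincreasing, so $\varphi_a$ is concave. Its tangents at the endpoints give

$$\varphi_a(u)\le e^au,\qquad 1-\varphi_a(u)\ge e^{-a}(1-u).\tag{3}$$

We use three facts, omitting the subscript $a$ and the arguments $(u,v)$.

**(P1)** If $v\le\varphi_a(u)$, then $(\mathrm{lo},\mathrm{hi})=(u,v)$. Otherwise $\mathrm{lo}=\psi_a(u+v)$ and $\mathrm{hi}=\varphi_a(\mathrm{lo})$. Indeed, $v\le\varphi_a(u)$ is equivalent to $\psi_a(u+v)\le u$, and $\psi_a(u+v)+\varphi_a(\psi_a(u+v))=u+v$.

**(P2)** Both maps are nondecreasing in each argument, and

$$u\le\mathrm{lo}\le\mathrm{hi}\le v,\qquad \mathrm{lo}+\mathrm{hi}=u+v,\qquad \mathrm{hi}\le\varphi_a(\mathrm{lo}),\qquad \mathrm{lo}\ge pv.$$

These follow from the definitions and (P1). The last also uses $\psi_a(y)\ge y/(1+e^a)$, a consequence of (3).

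**(P3)** If $0<v\le\frac12$ and $u=e^{-\lambda}v$ with $\lambda>0$, then

$$\mathrm{lo}=\frac{u+v}{1+e^{\min\{a,\lambda\}}},\qquad \mathrm{hi}=\frac{u+v}{1+e^{-\min\{a,\lambda\}}}.$$

For $\lambda\le a$, this pair is $(u,v)$. For $\lambda>a$, it lies in $[u,v]$, has sum $u+v$, and has $\Lambda$-difference $a$. In both cases (P1) applies.

**The invariant.** Suppose $F$ is the distribution function of the count before a step. Fix $k$ and put $u=F(k-1)$ and $v=F(k)$. After the step, the count is at most $k$ if it was at most $k-1$, or if it was $k$ and the prediction is correct. The event that it was $k$ and the predictor goes against the favored direction has probability $\mathrm{lo}-u$. The new value at $k$ is thus $v-(\mathrm{lo}-u)=\mathrm{hi}$ on a favored outcome, and $u+(\mathrm{lo}-u)=\mathrm{lo}$ on the other outcome. This is the update of Definition 3.

**Proof of Theorem 2.** Write $\varphi=\varphi_\varepsilon$. We first show that

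$$\mathrm{lo}_a(\varphi(u),\varphi(v))\le\varphi(\mathrm{lo}_a(u,v)),\qquad \mathrm{hi}_a(\varphi(u),\varphi(v))\le\varphi(\mathrm{hi}_a(u,v)).\tag{4}$$

Since $\varphi$ is strictly increasing and commutes with $\varphi_a$, the pairs $(u,v)$ and $(\varphi(u),\varphi(v))$ fall in the same case of (P1). In the first case, (4) holds with equality.

In the second case, let $u'=\mathrm{lo}_a(u,v)$ and $v'=\mathrm{hi}_a(u,v)=\varphi_a(u')$. These points lie in $[u,v]$ and have sum $u+v$. Concavity gives

$$\varphi(u)+\varphi(v)\le\varphi(u')+\varphi(v')=\varphi(u')+\varphi_a(\varphi(u')).$$

Applying $\psi_a$ proves the first inequality of (4). Applying $\varphi_a$ to that inequality proves the second.

Now let $F$ and $F'$ be the distribution functions on two neighboring traces. They agree before the differing outcome. Just after it, one is given by $\mathrm{lo}_a$ and the other by $\mathrm{hi}_a$ of the same arguments. By (P2),

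$$F\le\varphi\circ F'\quad\text{and}\quad F'\le\varphi\circ F.$$

Every later update is the same on both traces. It preserves both relations, by monotonicity and (4). Finally, (3) turns them into $F\le e^\varepsilon F'$ and $1-F\le e^\varepsilon(1-F')$. ∎

**Proof of Lemma 2.** Let $\beta(k)=\Pr[Z=k]$ for $k\in\mathbb Z$. This function is nondecreasing up to $D$ and nonincreasing from $D$ on. For an integer $m$,

$$\Pr[K+Z=m\mid x]=\mathbb E[\beta(m-K)\mid x].$$

Suppose $D\notin[m-N,m]$. Then $k\mapsto\beta(m-k)$ is nonnegative and monotone on $\{0,\dots,N\}$. It is therefore a nonnegative combination of threshold indicators, and threshold privacy gives the required inequality.

Suppose $D\in[m-N,m]$. Then every argument $m-K$ is within $N$ of $D$. The ratio of any two possible values of $\beta(m-K)$ is at most

$$\frac{\beta(D)}{\beta(D+N)}=\prod_{i=1}^N\frac{D+i}{D-i+1}\le\exp\Bigl(\sum_{i=1}^N\frac{2i-1}{D-N}\Bigr)\le e^\varepsilon.$$

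The same bound holds for the ratio of the expectations. ∎

## B Proof of the Bound on the Misprediction Rate

Let $\omega=((j_1,x_1),\dots,(j_L,x_L))$ be a block, and let $U_\omega$ be the composition of its $L$ updates. This operator is monotone on nondecreasing $[0,1]$-valued sequences and commutes with shifts. Moreover, $(U_\omega F)(k)$ depends only on $F(k-L),\dots,F(k)$. Put

$$\mu(\omega)=\sup_{\lambda>0}\sum_{i=1}^L\sigma(\theta_{j_i},x_i,\lambda),\qquad \tau(\omega)=\lceil\mu(\omega)\rceil+1.$$

Then $1\le\tau(\omega)\le L+1$.

**Lemma 3.** *There is a distribution function $G$ on $\mathbb Z$, depending only on $\varepsilon$, $\alpha$ and $L$, with support bounded below and finite mean, such that*

$$(U_\omega G)(k+\tau(\omega))\ge G(k)$$

*for all $k$, all blocks $\omega$, and all parameters with $\alpha\le|\theta_j|\le\varepsilon$.*

*Proof.* Set

$$R=L+1,\qquad \kappa=\frac{\alpha}{2R^2},\qquad A=2R+\Bigl\lceil\frac{L\ln(1/p)}\kappa\Bigr\rceil.$$

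Define $G(k)=0$ for $k<-A$, put $G(0)=\frac12$, and require

$$\Lambda(G(k+1))-\Lambda(G(k))=\lambda_k:=\frac\alpha2+\kappa\max\{-k,0\}\qquad(k\ge-A).$$

The upper tail is geometric, so the mean is finite. On $[-A,0]$ we have $G\le\frac12$, and the increments of $\ln G$ are the $\lambda_k$.

Write $\tau=\tau(\omega)$. The value $(U_\omega G)(k+\tau)$ depends only on $G$ in the window $[k-R,k+R]$. The claim is trivial for $k<-A$. Three cases remain.

*Case 1: $-A\le k<-A+R$.* Here $\lambda_k\ge L\ln(1/p)$, so $G(k)\le p^LG(k+1)$. By (P2), an update multiplies each value by at least $p$. Hence

$$(U_\omega G)(k+\tau)\ge p^LG(k+\tau)\ge p^LG(k+1)\ge G(k).$$

*Case 2: $-A+R\le k\le-R$.* The window lies in $[-A,0]$. Its increments differ from $\lambda:=\lambda_k$ by at most $\kappa R$. Since $\kappa R^2=\alpha/2\le\lambda$,

$$G(k+d)\ge G(k)e^{\lambda(d-1)}\qquad(|d|\le R).$$

The exponential sequence on the right is at most $\frac12$ on the window. By (P3), update $i$ multiplies it by $e^{-\lambda\sigma(\theta_{j_i},x_i,\lambda)}\le1$, so (P3) remains applicable at later updates. Monotonicity now gives

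$$(U_\omega G)(k+\tau)\ge G(k)e^{\lambda(\tau-1-\mu(\omega))}\ge G(k).$$

*Case 3: $k>-R$.* The window lies in $[-2R,\infty)$, where every increment is at most $\alpha/2+2R\kappa\le\alpha$. By (P1), a favored outcome leaves such a sequence unchanged, and the other outcome shifts it right by one. Both operations preserve the bound on the increments. Hence $(U_\omega G)(k+\tau)=G(k+\tau-d)$, where $d$ is the number of unfavored outcomes. Since $\sigma(\theta_j,x,\alpha)$ is the indicator of an unfavored outcome, $d\le\mu(\omega)<\tau$. The claim follows. ∎

**Proof of Theorem 3.** Initially $F(k)=\mathbf 1[k\ge0]\ge G(k-A)$. Split the trace into blocks $\omega_1,\dots,\omega_M$. By Lemma 3 and induction, the final distribution function satisfies

$$F(k)\ge G\Bigl(k-A-\sum_{b=1}^M\tau(\omega_b)\Bigr).$$

Let $\Gamma$ be $A$ plus the mean of $G$. Stochastic domination gives

$$\mathbb E[K_{ML}\mid x]\le\Gamma+\sum_{b=1}^M(\mu(\omega_b)+2).$$

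Let $\pi_{j,x}$ be the probability of the pair $(j,x)$ under $\mathcal W$, and let $n_{j,x}$ be its number of occurrences in a block. As $0\le\sigma\le1$,

$$\mu(\omega)\le L\,S(\theta,\mathcal W)+\sum_{j,x}|n_{j,x}-L\pi_{j,x}|.$$

The expectation of the last sum is at most $\sum_{j,x}\sqrt{L\pi_{j,x}}\le\sqrt{2BL}$. ∎

## C The Finite-State Predictor

**Construction.** The parameters are positive integers $g,H,L,M$. Put $N=H+ML$ and $D=\lceil N+N^2/\varepsilon\rceil$. The machine first makes $2D$ fair predictions. It then repeats the following epoch of $N$ steps, using fresh coins and discarding all data between epochs.

1. For $H$ steps, predict fairly. Store each address together with a copy of its outcome, flipped independently with probability $p$.
2. For each address $j$ seen in these steps, let $f_j$ be the fraction of its stored copies equal to $\mathrm T$, and put $\tilde t_j=(f_j-p)/(1-2p)$. Let $\hat t_j$ be a nearest point to $\tilde t_j$ in the grid $\{(2i-1)/(4g):1\le i\le2g\}$. For unseen addresses, use a fixed grid point.
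3. For $ML$ steps, run a fresh calibrated predictor with $\hat\theta_j=[\ln(\hat t_j/(1-\hat t_j))]_\varepsilon$.

The grid avoids $\frac12$, so $|\hat\theta_j|\ge\alpha$ for some $\alpha\in(0,\varepsilon]$ depending only on $g$ and $\varepsilon$.

All stored data range over a finite set, because $F$ is determined by $\hat\theta$ and at most $ML$ input pairs. Sampling the table of predictions on entering each state gives a finite probabilistic Moore machine.

**Proof of Theorem 4.** *Privacy.* Fix a length $n$ and two neighbors. If they differ during the warm-up, their counts have the same distribution.

Otherwise the warm-up is complete. Write $K_n=Z+K'+K''$, where $Z$ counts the misses in the warm-up, $K'$ those in the epoch containing the differing outcome, and $K''$ the rest. Only steps up to $n$ are counted. Given the trace, the three terms are independent, and only the law of $K'$ can differ between the neighbors. By Lemma 2, it suffices to show that $K'$ is threshold-private.

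If the differing outcome lies in the first $H$ steps of the epoch, the probability of each sequence of stored copies changes by a factor of at most $e^\varepsilon$. Conditional on these copies, $K'$ has the same law on both traces. Hence $K'$ is $\varepsilon$-DP.

If it lies later, the stored copies and the misses of the first $H$ steps have the same joint law on both traces. Conditional on them, $K'$ is a constant plus the count of a calibrated predictor. Theorem 2 applies, and its inequalities are preserved by averaging.

*Rate.* Put $\Delta=\sum_jw_j|\hat t_j-t_j|$, and let $n_j$ be the number of occurrences of address $j$ in the first $H$ steps of an epoch. Given $n_j\ge1$, the estimate $\tilde t_j$ is unbiased, with standard deviation at most $1/(2(1-2p)\sqrt{n_j})$. Also $|\hat t_j-t_j|\le2|\tilde t_j-t_j|+1/(4g)$. Therefore

$$\mathbb E\bigl[|\hat t_j-t_j|\bigm|n_j\bigr]\le\frac1{4g}+\frac{\sqrt2}{(1-2p)\sqrt{n_j+1}},$$

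which holds trivially for $n_j=0$ as well. For $w_j>0$, the binomial law of $n_j$ gives $\mathbb E[1/(n_j+1)]\le1/((H+1)w_j)$. By Jensen and Cauchy–Schwarz,

$$\mathbb E[\Delta]\le\frac1{4g}+\frac1{1-2p}\sqrt{\frac{2B}{H+1}}.\tag{5}$$

Let $\widehat{\mathcal W}=(w_j,\hat t_j)_j$. Since $0\le\sigma\le1$, Proposition 3 gives

$$S(\hat\theta,\mathcal W)\le S(\hat\theta,\widehat{\mathcal W})+\Delta\le r_\varepsilon(\widehat{\mathcal W})+\Delta.$$

Passing from $\mathcal W$ to $\widehat{\mathcal W}$ changes $\bar s$ by at most $\Delta$. It changes $\bar c$ by at most $\varepsilon\Delta$, because $c_\varepsilon$ is $\varepsilon$-Lipschitz. From $h'(u)\ge4(\frac12-u)$ on $(0,\frac12]$ we get $|h^{-1}(c)-h^{-1}(c')|\le\sqrt{|c-c'|/2}$. Hence

$$\mathbb E[S(\hat\theta,\mathcal W)]\le r_\varepsilon(\mathcal W)+2\mathbb E[\Delta]+\sqrt{\varepsilon\,\mathbb E[\Delta]/2}.$$

By (5), we can choose $g$ and $H$, independently of $\mathcal W$, so that the last two terms sum to at most $\eta/3$. This fixes $\alpha$. Next choose $L$ with $(\sqrt{2BL}+2)/L\le\eta/3$, which fixes $\Gamma$. Finally choose $M$ with $(H+\Gamma)/(ML)\le\eta/3$.

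The last $ML$ input pairs of an epoch are independent of $\hat\theta$, so Theorem 3 applies conditionally on $\hat\theta$. The expected count of an epoch is at most

$$H+\Gamma+M\bigl(L(r_\varepsilon(\mathcal W)+\eta/3)+\sqrt{2BL}+2\bigr)\le N\bigl(r_\varepsilon(\mathcal W)+\eta\bigr).$$

The warm-up and an unfinished final epoch add at most $2D+N$ misses, which does not affect the rate. ∎
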